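# The Number of Stable States of the Hopfield-style Network at Arbitrary Inhibition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jagota's Hopfield-style network stores a graph by giving weight 1 to its edges and weight $\rho<0$ to its non-edges. For very negative $\rho$ its stable states are the maximal cliques, so $n$ units support at most $3^{n/3}$ of them. We ask how many stable states there can be for other values of $\rho$. We show that for every fixed rational $\rho<0$ the maximum is
$$2^n\, n^{-(\frac12+o(1))\log n/\log\log n}.$$
The correction factor is superpolynomial, whereas for unrestricted weights it is of order $n^{-1/2}$. Its cause is arithmetic: a graph with very many stable states must be close to a 0-1 matrix of low rank which nevertheless has very large minors. The matching graphs are built from Hadamard matrices. We also let $f=-\rho$ grow with $n$, with a fixed denominator. For all $f\le n$ the maximum is $2^{n-\Lambda}$, with $\Lambda$ of order $f\log(2n/f)+\log^2 n/\log\log n$.

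## 1 Introduction

A Hopfield network [7] consists of $n$ binary units $p_i$, with symmetric weights $w_{ij}$ and biases $w_i$. Units switch one at a time so as to lower the energy
$$E=-\frac12\sum_{i\ne j}w_{ij}p_ip_j-\sum_i w_ip_i. \tag{1}$$
Every computation ends in a stable state. The number of stable states therefore limits both the number of memories that a network can hold and the number of answers that it can give.

Counting the stable states of a given network is #P-complete [3], but the extremal question has a clean answer. Spink [13], proving a conjecture of Holzman, showed that a function of the form (1) has at most $\binom{n}{\lfloor n/2\rfloor}$ strict local minima, and that this is attained. For networks of average degree at most $d$, Hastings [6] proved a bound of the form $2^{n-\Omega(n\log d/d)}$.

The Hopfield-style network of Jagota [8] uses only two weights, 1 and $\rho<0$, and a small positive bias that breaks ties in favour of ON. If $\rho<-2n-2$, its stable states are the maximal cliques of the underlying graph. By the theorem of Moon and Moser [11], their maximum number is of order $3^{n/3}$. Jagota also studied general $\rho$, for which the stable states are *uniformly dense* vertex sets, and gave examples showing that several properties of maximal cliques are then lost. The related *$k$-insulated sets* were later studied algorithmically in [9].

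We ask for the Moon–Moser theorem at general $\rho$. To our knowledge this question has not been considered, and the best upper bound available for fixed $\rho$ was that of Spink. We find that the true maximum is smaller than his bound by a factor $n^{(1/2+o(1))\log n/\log\log n}$. The constant $1/2$ does not depend on $\rho$.

Several ingredients have earlier sources. Hastings [6] counted local minima by fixing the states outside a set of units and seeing which units inside it are forced; we use this idea twice. Our Lemma 2 is an elementary inequality of the type proved by Halász [4]. Small-entry linear systems whose solutions are nearly as large as Hadamard's inequality permits were constructed by Håstad [5] and by Alon and Vũ [1]. We need such a system to be symmetric and to be realised by the degrees of a nearly regular graph, so we construct one directly.

### Outline

Section 2 describes the network and states the results. Section 3 proves the arithmetic obstruction. Section 4 shows that it applies to every graph with very many stable states, which gives the upper bound. Section 5 constructs graphs that meet this bound. Section 6 treats growing $|\rho|$, and Section 7 concludes.

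## 2 Model

Let $G$ be a simple graph on a set $V$ of $n$ vertices, with adjacency matrix $A$. The network has one unit per vertex. Edges have weight 1 and non-edges have weight $\rho=-f$, where $f$ is a positive rational. Write
$$\gamma=\frac{f}{1+f}=\frac ab$$
in lowest terms, so that the denominator of $f$ is $b-a$. As in [8], every unit has the same bias $w_0$, with $0<w_0<1/(b-a)$.

### Stable states

A state is the set $S$ of units that are ON. Let $d_S(v)$ and $\bar d_S(v)$ be the numbers of neighbours and of non-neighbours of $v$ in $S\setminus\{v\}$. The net input to $v$ is $d_S(v)-f\bar d_S(v)+w_0$. It is never zero, and it is positive exactly when $d_S(v)\ge f\bar d_S(v)$.

The state $S$ is *stable* if the net input is positive on $S$ and negative outside $S$. With $s=|S|$, this says
$$d_S(v)\ge\gamma(s-1)\quad(v\in S),\qquad d_S(v)<\gamma s\quad(v\notin S). \tag{2}$$
Stable states are the strict local minima of (1), and at least one exists.

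### Properties

All logarithms have base 2. Let $M(n,f)$ be the largest number of stable states over all graphs on $n$ vertices. Put
$$\Lambda=n-\log M(n,f),\qquad \Psi=\Psi(n)=\frac{\log^2 n}{\log\log n},\qquad \Phi=f\log\frac{2n}{f}.$$

**Theorem 1** *For every fixed rational $f>0$, we have $\Lambda=(\frac12+o(1))\Psi$ as $n\to\infty$.*

**Theorem 2** *Let $f=f(n)\le n$ have a fixed denominator. Then $\Lambda=\Theta(\Phi+\Psi)$, with constants depending only on that denominator. If $f=o(n)$, then*
$$\left(\tfrac12-o(1)\right)\max(\Phi,\Psi)\ \le\ \Lambda\ \le\ \left(\tfrac12+o(1)\right)(\Phi+\Psi).$$

One might suspect that the term $\Psi$ is simply the price of having only two weights. It is not.

**Negative Result 1** *The lower bound on $\Lambda$ fails if the denominator of $f$ may be of order $n$. It also fails if the bias is made negative.*

**Example:** Let $G=K_{m,m}$ and $n=2m$. Let $S$ have $t$ vertices on each side. Units in $S$ have $(d_S,\bar d_S)=(t,t-1)$, and the others have $(t,t)$. If $f=1+1/m$, every such $S$ with $t\ge1$ is stable. This gives $\binom{n}{n/2}-1$ stable states, one fewer than Spink's bound. If $f=1$ and $-1<w_0<0$, all $\binom{n}{n/2}$ of these sets are stable.

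### Standard facts

Besides the Chernoff–Hoeffding bounds, we use the following.

* **(F1)** A sum of $m\ge1$ independent fair bits takes any given value with probability at most $m^{-1/2}$. Also $\binom{2m}{m}\ge 4^m/(2\sqrt m)$.
* **(F2)** An affine subspace of dimension $j$ contains at most $2^j$ 0-1 vectors [12].
* **(F3)** A $j\times j$ matrix with entries in $[-1,1]$ has determinant at most $j^{j/2}$ in absolute value. If $\ell$ is a power of 2, there is an $\ell\times\ell$ Hadamard matrix, that is, a $\pm1$ matrix with orthogonal columns.
* **(F4)** Let $g_1,\dots,g_m\ge0$ be functions of independent variables, each variable affecting at most $R$ of them. Then $\mathbb E\prod g_i\le\prod(\mathbb E\,g_i^R)^{1/R}$ (Finner [2]).

## 3 Tight units and an arithmetic obstruction

For a stable state $S$ of size $s$, put $D=\lceil\gamma s\rceil-1$. Then
$$\gamma s-1\le D\le\gamma s-1/b, \tag{3}$$
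and (2) implies
$$d_S(v)\ge D\quad(v\in S),\qquad d_S(v)\le D\quad(v\notin S). \tag{4}$$

**Definition 1** *A unit $v$ is* tight *in $S$ if $d_S(v)=D$.*

By (3), $D/s$ is very close to $\gamma$ but not equal to it, so it has a large denominator. If all units are tight, that denominator divides a minor of $A$. The following lemma is a version of this observation that tolerates exceptional units.

**Lemma 1** *Let $S$ be stable and let $Y\subseteq T\subseteq V$, with every unit of $T$ tight in $S$. Suppose that $|V\setminus T|\le\omega$ and $|V\setminus Y|\le z$, where $\omega,z\ge1$. If the submatrix $A[T,Y]$ has rank at most $j$, then*
$$D\le b\,\omega z\,(j+2)^{(j+3)/2}.$$

**Proof:** We may assume that $B=A[T,Y]$ has rank exactly $j$. Put $\eta=(j+1)^{(j+1)/2}$. We may also assume $D>z\eta$, since otherwise we are done.

Let $x$ be the indicator vector of $S$. Tightness gives
$$Bx_Y+h=D\mathbf 1,\qquad\text{where } 0\le h_v\le z\text{ for }v\in T.$$
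Choose a nonsingular $j\times j$ submatrix $B[I,J]$, and let $\delta$ be the absolute value of its determinant ($\delta=1$ if $j=0$). Then $1\le\delta\le\eta$.

For $v\in T\setminus I$ and $u\in\mathbb R^T$, let $\varphi_v(u)$ be the determinant obtained by bordering $B[I,J]$ with row $v$ and column $u$. The vector $u$ lies in the column space of $B$ exactly when all the linear forms $\varphi_v$ vanish on it. Hence $D\varphi_v(\mathbf 1)=\varphi_v(h)$. By (F3), $|\varphi_v(h)|\le z\eta<D$. As $\varphi_v(\mathbf 1)$ is an integer, both sides are zero.

So $\mathbf 1=Bq$ and $h=Bg$ for some $q,g$ supported on $J$. By Cramer's rule, $\delta q$ is integral and $\|g\|_1\le jz\eta/\delta$. Put $y=x_Y+g$, and extend $y$ and $q$ by zeros to $V$. Let $\sigma=\sum_v q_v$ and $\tau=\|y-x\|_1$. Then $\delta\sigma$ is an integer, and
$$\tau\le\delta\tau\le(j+1)z\eta.$$

On $T$ we have $Ax=Ay=D\mathbf 1$ and $Aq=\mathbf 1$, and both $y$ and $q$ are supported in $T$. For $v\in S\setminus T$, (4) gives $(Ay)_v\ge D-\tau$. The symmetry of $A$ now yields
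$$\sum_v y_v=y^{\mathsf T}Aq=q^{\mathsf T}Ay=D\sigma, \tag{5}$$
$$D^2\sigma=y^{\mathsf T}Ax=x^{\mathsf T}Ay\ge Ds-\omega\tau. \tag{6}$$
There are two cases.

1. Suppose $\sigma\ne b/a$. Then $|\sigma-b/a|\ge1/(a\delta)$. By (5), $|D\sigma-s|\le\tau$, and by (3), $|s-Db/a|\le b/a$. Hence $D\le a\delta\tau+b\delta\le b(j+2)z\eta$.
2. Suppose $\sigma=b/a$. By (3), $D\sigma\le s-1/a$. Then (6) gives $D\le a\omega\tau\le a\omega(j+1)z\eta$. $\Box$

**Remark:** Case 2 is where the sign of the bias matters. A negative bias permits $D=\gamma s$, and then (6) gives no contradiction.

## 4 Graphs with very many stable states

In this section $n\to\infty$, and $f$ may vary subject to $b=n^{o(1)}$. The *distance* from a vector to a real subspace means the least number of coordinates in which it differs from a vector of the subspace.

**Lemma 2** *Let $R_1,\dots,R_r\in\{0,1\}^n$, where $R_i$ is at distance at least $m_i\ge1$ from the span of $R_1,\dots,R_{i-1}$. For uniform $X\in\{0,1\}^n$ and any $c_1,\dots,c_r$,*
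$$\Pr(R_i\cdot X=c_i\text{ for all }i)\le\prod_{i=1}^r(2^r/m_i)^{1/2}.$$

**Proof:** The matrix with rows $R_i$ has at most $2^r$ distinct columns, which we call types. For any $m\ge1$, the types occurring fewer than $m/2^r$ times account for fewer than $m$ columns. The rows with $m_i\ge m$ stay independent when these columns are deleted, since every nontrivial combination of them has at least $m$ nonzero entries. So the remaining types span a space of dimension at least $|\{i:m_i\ge m\}|$.

Taking the $m_i$ in decreasing order, we can therefore choose $r$ independent types, one for each $i$, the type for $i$ occurring at least $m_i/2^r$ times. Fix $X$ on all other columns. The equations then determine the sum of $X$ over each chosen type, and (F1) applies. $\Box$

### A random stable state

Given $G$, choose the size $s$ at which it has the most stable states, and let $\mathcal F$ be the family of stable states of that size. They share the same $D$. Write $|\mathcal F|=2^{n-K}$. We want to show that $K\ge(\frac12-o(1))\Psi$, so we assume from now on that
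$$K\le\Psi/2.$$
Since $\binom ns\ge2^{n-K}$, we have $s\ge n/3$ for large $n$. Hence $D=n^{1-o(1)}$.

Let $S$ be uniform in $\mathcal F$. We use two observations.

**Fact 1** *The probability of any event for $S$ is at most $2^K$ times its probability for a uniform subset of $V$.*

**Fact 2** *Partition all subsets of $V$ into cells. Suppose that at most a fraction $2^{-\phi(\mathcal C)}$ of each cell $\mathcal C$ lies in $\mathcal F$. Then the expected value of $\phi$ on the cell of $S$ is at most $K$.*

Fact 1 is immediate. For Fact 2, summing over cells gives $\mathbb E\,2^{\phi}\le2^n/|\mathcal F|=2^K$, and Jensen's inequality applies.

**Lemma 3** *The expected number of units that are not tight in $S$ is at most $n^{o(1)}$.*

**Proof:** Fix $0<\varepsilon<1/6$ and put $t=\lceil n^\varepsilon\rceil$. We show that the expectation is at most $t^6$ for large $n$.

*Part 1: most units are nearly tight.* Call $v$ *far* if $|d_S(v)-D|>2t$. Take any set $Z$ of $t$ units, and form cells by fixing the state outside $Z$. If $v\in Z$ is far in one member of $\mathcal F$, then $d_S(v)-D$ has the same nonzero sign throughout its cell. By (4), $v$ has the same state in all members of $\mathcal F$ in that cell. Fact 2 gives
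$$\sum_{v\in Z}\Pr(v\text{ is far})\le K.$$
Hence the set $U_0=\{v:\Pr(v\text{ is far})\le K/t\}$ omits fewer than $t$ units.

*Part 2: the rows of $U_0$ form few clusters.* Put $r=\lceil2\Psi/\log t\rceil$, so that $2^r=n^{o(1)}$. Suppose that $U_0$ contains $r$ units whose rows in $A$ are each at distance at least $t^4$ from the span of the preceding ones. With probability at least $1-rK/t\ge1/2$, none of them is far. A unit that is not far has at most $5t$ possible values of $d_S(v)$. By Fact 1 and Lemma 2,
$$\tfrac12\le2^K(5t)^r(2^r/t^4)^{r/2}\le2^Kt^{-r/2}\le2^{-\Psi/2},$$
which is false for large $n$.

So there is a space $L$, spanned by fewer than $r$ rows of $A$, such that the row of each $v\in U_0$ differs from some $\lambda_v\in L$ in fewer than $t^4$ places. The spanning rows divide the columns into at most $2^r$ types, and each $\lambda_v$ is constant on each type.

Let $Y$ be the union of the types with at least $t^4$ columns. On each such type $\lambda_v$ agrees somewhere with a 0-1 row, so $\lambda_v|_Y$ is a 0-1 vector. By (F2) there are at most $2^r$ possibilities for it. Divide $U_0$ into *clusters* according to $\lambda_v|_Y$. Two rows in one cluster differ in at most $(2^r+2)t^4\le t^5$ places.

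*Part 3: exchanges within clusters.* Take any collection of disjoint pairs of units, each pair lying inside a cluster. Say that two pairs *conflict* if one contains a vertex at which the two rows of the other differ. The conflict graph has an orientation with out-degrees at most $t^5$, so it has a proper colouring with at most $3t^5$ colours.

Fix one colour. Put two states in the same cell if one is obtained from the other by exchanging the two units within some pairs of this colour. An exchange in one pair does not change $d_S$ at any other pair of this colour.

Call a pair *split* if exactly one of its units is ON. Suppose that $S_1,S_2\in\mathcal F$ lie in one cell and split a pair $\{u,v\}$ of this colour in opposite ways, with $u\in S_1$ and $v\in S_2$. By (4),
$$D\le d_{S_1}(u)=d_{S_2}(u)-A_{uv}\le d_{S_2}(u)\le D.$$
So $u$ is tight in both states, and likewise $v$.

Therefore a split pair with a non-tight unit is split in the same way by every member of $\mathcal F$ in the cell. By Fact 2, the expected number of such pairs in this colour is at most $K$. Over all colours it is at most $3t^5K$.

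Now choose the pairs by pairing up each cluster uniformly at random, independently of $S$, leaving out at most one unit per cluster. Call $S$ *balanced* if, in every cluster of size at least $t$, the fraction of ON units lies in $[\frac13,\frac23]$. By Fact 1 and Hoeffding's bound, $S$ is unbalanced with probability at most $2^{K+r+1}\exp(-t/18)\le1/n$.

For balanced $S$, each unit in a cluster of size at least $t$ lies in a split pair with probability at least $1/3$. Adding the units outside $U_0$, the small clusters and the unbalanced case, the expected number of non-tight units is at most
$$3\cdot2\cdot3t^5K+t+2^rt+1\le t^6.\qquad\Box$$

### The upper bound on the number of stable states

**Lemma 4** *If $b=n^{o(1)}$, then $\Lambda\ge(\frac12-o(1))\Psi$.*

**Proof:** Let $U$ be the set of units that are non-tight with probability at most $1/(4\Psi)$. By Lemma 3, $U$ omits at most $n^{o(1)}$ units. Any set of at most $2\Psi$ units of $U$ is entirely tight with probability at least $1/2$. By Fact 1, a uniform $X\subseteq V$ therefore satisfies
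$$\Pr(d_X(v)=D\text{ for all }v\in Z)\ge2^{-K-1}\qquad(Z\subseteq U,\ |Z|\le2\Psi). \tag{7}$$
By (7) and (F2), the rows of $U$ have rank at most $K+1$.

Fix a member of $\mathcal F$ with at most $n^{o(1)}$ non-tight units, and let $T$ be the set of its tight units in $U$. Put $\omega=|V\setminus T|+1=n^{o(1)}$.

Fix $0<\varepsilon<1$ and put $r=\lfloor(2-\varepsilon)\log n/\log\log n\rfloor$. Choose $v_0,\dots,v_{r-1}\in T$ in turn, so that the row of $v_j$ has the greatest possible distance $m_j$ from the span $L_j$ of the rows already chosen.

For a given $j$, take at most $K+1$ rows of $T$ that span all the rows of $T$. Each of them agrees with a vector of $L_j$ outside at most $m_j$ columns. Delete all these columns and the columns outside $T$, and let $Y$ be what remains. Then $A[T,Y]$ has rank at most $j$. Lemma 1 gives
$$D\le b\,\omega\,\bigl(\omega+(K+1)m_j\bigr)(j+2)^{(j+3)/2}.$$
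Since $j+2\le\log n$, it follows that, uniformly for $j<r$,
$$\log(m_j+1)\ge(1-o(1))\log n-\tfrac j2\log\log n.$$
In particular every $m_j\ge1$. Now (7) and Lemma 2 give
$$K+1\ge\frac12\sum_{j<r}(\log m_j-r)\ge\frac12\left((2-\varepsilon)-\frac{(2-\varepsilon)^2}{4}-o(1)\right)\Psi=\left(\frac12-\frac{\varepsilon^2}{8}-o(1)\right)\Psi.$$
The graph has at most $(n+1)2^{n-K}$ stable states, and $\varepsilon$ is arbitrary. $\Box$

## 5 Graphs that meet the bound

A *class* is a nonempty set of vertices with identical neighbourhoods. Its vertices are pairwise non-adjacent. The *cost* of a class of size $m$ is $1+\frac12\log m$.

**Definition 2** *A* seed *for $f$ is a graph on $s$ vertices, together with a vertex set $\Omega$ and a partition of the other vertices into classes, such that for some integer $D$ with $\gamma(s-1)\le D<\gamma s$:*

1. *every vertex outside $\Omega$ has degree exactly $D$;*
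2. *every vertex in $\Omega$ has degree at least $D$.*

*The* cost *of the seed is $2|\Omega|$ plus the costs of its classes.*

**Lemma 5** *If a seed for $f$ has $s\le n/2$ vertices, then $\Lambda\le n-2s+\mathrm{cost}$.*

**Proof:** Double the size of every class, and add isolated vertices to reach $n$. Let $S$ consist of $\Omega$ and any half of each doubled class. Then $S$ induces a copy of the seed, and each vertex outside $S$ has $D$ or 0 neighbours in $S$. So $S$ satisfies (2). By (F1) there are at least $2^{2s-\mathrm{cost}}$ such sets. $\Box$

We build a cheap seed in three steps: a linear system, a nearly regular graph that realises it, and a correction by a bounded number of vertices.

### A symmetric linear system

**Lemma 6** *Fix a positive multiple $Q$ of 4, and let $P=2Q\cdot4^p$ with $p\to\infty$. There are a symmetric matrix $C$ of order $O(p/\log p)$ and a vector $\xi$ of positive even integers with the following properties.*

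1. *One index has $\xi_i=P$ and $(C\xi)_i=-Q$. All other indices have $(C\xi)_i=0$.*
2. *$\sum\xi_i\le10P$ and $\sum\log\xi_i\le(1+o(1))\Psi(P)$.*
3. *The indices fall into $O(\log p)$ groups. Within a group $C$ vanishes. Between any two groups, all entries lie in one of the sets $\{0,1\}$, $\{-\frac12,\frac12\}$, $\{-1,0\}$.*

**Proof:** Let $\ell$ be the power of 2 with $p/\log^2p<\ell\le2p/\log^2p$. Write
$$2^p=\mu_0\mu_1\cdots\mu_{k-1},\qquad \mu_1=\dots=\mu_{k-1}=\ell/4,$$
where $\mu_0$ is a power of 2 with $2\le\mu_0\le\ell/4$. Then $k=(1+o(1))p/\log p$.

Divide $\{0,\dots,k-1\}$ into *blocks*: first $\{0\}$, and then intervals of length $\ell$, the last possibly shorter. There are $O(\log p)$ blocks. For a block $B$, let $\ell_B$ be the common value of $4\mu_i$ for $i\in B$. Let $(H_{ti})$, with $1\le t\le\ell_B$ and $i\in B$, consist of $|B|$ columns of a Hadamard matrix of order $\ell_B$.

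We denote an index and its coordinate in $\xi$ by the same letter. The coordinates are
$$\alpha_0=Q,\quad\alpha_{i+1}=\mu_i\alpha_i,\qquad c=c'=\alpha_k,\qquad\beta_k=2\alpha_k,\quad\beta_i=\mu_i\beta_{i+1}\qquad(0\le i<k),$$
$$y_{Bt}=\tfrac12\sum_{i\in B}H_{ti}\alpha_i,\qquad z_{Bt}=\tfrac12\sum_{i\in B}H_{ti}\beta_{i+1}.$$
Thus $\beta_0=P$. Up to symmetry, the nonzero entries of $C$ are
$$C(\alpha_i,\beta_i)=-1\quad(0\le i\le k),\qquad C(y_{Bt},z_{Bt})=C(c,c')=-1,$$
$$C(\alpha_k,c)=C(\alpha_k,c')=1,\qquad C(z_{Bt},\alpha_i)=C(y_{Bt},\beta_{i+1})=\tfrac12H_{ti}\quad(i\in B).$$

*Part 1.* The rows of $y_{Bt},z_{Bt},c,c'$ and $\alpha_k$ give zero by definition. For $i\in B$, orthogonality gives
$$\tfrac12\sum_tH_{ti}y_{Bt}=\mu_i\alpha_i=\alpha_{i+1},\qquad\tfrac12\sum_tH_{ti}z_{Bt}=\mu_i\beta_{i+1}=\beta_i.$$
So the rows of $\beta_{i+1}$ and $\alpha_i$ also give zero. The row of $\beta_0$ gives $-\alpha_0=-Q$.

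Each $y_{Bt}$ and $z_{Bt}$ is even. It is also nonzero, because its largest term exceeds the sum of the others in absolute value. For each negative one, change its sign together with the signs of its row and column of $C$. This makes $\xi$ positive and preserves property 1.

*Part 2.* We have $\sum_t|y_{Bt}|\le2\sum_{i\in B}\alpha_{i+1}$ and $\sum_t|z_{Bt}|\le2\sum_{i\in B}\beta_i$. Hence
$$\sum\xi_i\le3\sum\alpha_i+3\sum\beta_i+2\alpha_k\le8\alpha_k+6P\le10P.$$
Arrange the indices in the pairs $(\alpha_i,\beta_i)$, $(c,c')$ and $(y_{Bt},z_{Bt})$. There are at most $2k+2\ell+2=(2+o(1))p/\log p$ pairs.

We have $\alpha_i\beta_i=QP$ and $cc'\le QP$. Also $|y_{Bt}|\le\max_{i\in B}\alpha_i$ and $|z_{Bt}|\le\max_{i\in B}\beta_{i+1}$, so $|y_{Bt}z_{Bt}|\le QP\ell^\ell$. The product in each pair thus has logarithm at most $(2+o(1))p$. Therefore
$$\sum\log\xi_i\le(4+o(1))p^2/\log p=(1+o(1))\Psi(P).$$

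*Part 3.* Let each of $\alpha_k,\beta_0,c,c'$ be a group. For each block $B$, take the groups $\{\alpha_i:i\in B\}$ and $\{\beta_{i+1}:i\in B\}$. Divide the $y_{Bt}$ into at most two groups according to the final sign of $C(y_{Bt},z_{Bt})$, and do the same with the $z_{Bt}$. Property 3 can now be read off from the list of entries. $\Box$

### Transformation to a graph

The matrix $C$ has negative and fractional entries. Removing them must not duplicate the indices, since that would spoil the constant $1/2$. Property 3 lets us do it with only four extra classes per group.

**Lemma 7** *Fix a positive multiple $Q$ of 4. For every large multiple $h$ of 3 there is a graph on $2h$ vertices, partitioned into classes of total cost at most $(\frac12+o(1))\Psi(h)$, with the following degrees. One class, of size $P>h/60$, has degree $h-Q$. All other vertices have degree $h$.*

**Proof:** Apply Lemma 6 with $h/60<P\le h/15$. If necessary, add one index with a zero row and column, as a group of its own, so that $\sum\xi_i=2h/3$. Its coordinate is even.

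For groups $g,g'$, choose $\kappa_{gg'}=\kappa_{g'g}\in\{0,\frac12,1\}$ so that adding it to the entries of $C$ between $g$ and $g'$ makes them 0 or 1. Take $\kappa_{gg}=0$. Replace each index $i$ by a class of $\xi_i$ vertices. Join the classes of $i\in g$ and $j\in g'$ when $C_{ij}+\kappa_{gg'}=1$.

Let $V_g$ be the union of the classes of group $g$, and put $W_g=|V_g|$. So far a vertex in the class of $i\in g$ has degree
$$(C\xi)_i+\sum_{g'}\kappa_{gg'}W_{g'}. \tag{8}$$

We use three $6\times6$ templates. Let $T_0$ be the adjacency matrix of $K_{3,3}$ with sides $\{1,2,3\}$ and $\{4,5,6\}$. Let $T_1$ be the all-ones matrix minus $T_0$. Let
$$T_{1/2}=\begin{pmatrix}1&0&1&1&0&0\\0&1&1&1&0&0\\1&1&0&0&1&0\\1&1&0&0&0&1\\0&0&1&0&1&1\\0&0&0&1&1&1\end{pmatrix}.$$
Each $T_\kappa$ is symmetric with all row sums 3. Its first two columns agree in rows 3 to 6, and the first two entries of its first row sum to $2\kappa$.

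For each group $g$, add four classes $V_g^3,\dots,V_g^6$ of size $W_g/2$. For all $g,g'$, equal or not, and all $3\le i,j\le6$, use $T=T_{\kappa_{gg'}}$ as follows:

* join $V_g$ to $V_{g'}^j$ if $T(1,j)=1$;
* join $V_g^i$ to $V_{g'}^j$ if $T(i,j)=1$.

The graph is simple because $T_0$ has zero diagonal. It has $3\sum W_g=2h$ vertices.

A vertex of $V_g$ gains $(3-2\kappa_{gg'})W_{g'}/2$ neighbours for each $g'$. So its degree (8) becomes $(C\xi)_i+h$. A new vertex has $3W_{g'}/2$ neighbours in $V_{g'}\cup V_{g'}^3\cup\dots\cup V_{g'}^6$ for each $g'$, so its degree is $h$.

The cost bound follows from Lemma 6, since the $O(\log\log h)$ added classes cost $O(\log h)$ each. $\Box$

### Completing the seed

**Lemma 8** *Fix $f$, and put $L=240b$ and $m=bL+1$. For every large multiple $h$ of 3 there is a seed for $f$ with $s=2bh+m$, with $D=\gamma(s-1)$, and with cost at most $(\frac12+o(1))\Psi(s)$.*

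**Proof:** Take the $2a$-regular graph on $\mathbb Z_{2b}$ in which $i$ is adjacent to $i\pm1,\dots,i\pm a$. Replace each vertex by a class of size $h$. Then replace the complete bipartite graph between classes 0 and 1 by the graph of Lemma 7, with $Q=(b-a)L$. Dividing that graph into two halves of size $h$ need cut only one of its classes.

We now have $s_0=2bh$ vertices. Of these, $P$ *special* vertices have degree $\gamma s_0-Q$, and the remaining *ordinary* vertices have degree $\gamma s_0$.

Add a set $\Omega$ of $m$ vertices, labelled by $\mathbb Z_m$. List the ordinary vertices class by class, and cut the list into $m$ intervals whose lengths differ by at most 1. Join interval $i$ to the vertices $i+1,\dots,i+aL$ of $\Omega$. Treat the special vertices in the same way, with $bL=aL+Q$ in place of $aL$. Every vertex outside $\Omega$ now has degree
$$D=\gamma s_0+aL=\gamma(s-1).$$

Since $aL=\gamma(m-1)$, each vertex of $\Omega$ has degree at least
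$$\frac{aL(s_0-P)+bLP}{m}-2m=\gamma s_0+\frac{QP-\gamma s_0}{m}-2m.$$
As $QP\ge Lh/60=2s_0$, this exceeds $D$ for large $h$.

We have added a bounded number of classes, and $|\Omega|$ is bounded. So the cost exceeds that in Lemma 7 by $O(\log h)$. $\Box$

**Proof of Theorem 1:** Lemma 4 gives $\Lambda\ge(\frac12-o(1))\Psi$. For the reverse inequality, take the largest seed from Lemma 8 with $s\le n/2$. Then $n-2s=O(1)$, and Lemma 5 applies. $\Box$

## 6 Growing inhibition

For large $f$ it is natural to pass to the complement graph. Given a graph $\Gamma$ and real thresholds $\theta_v$, call a vertex set $X$ *fixed* if, for every $v$,
$$v\in X\iff|N_\Gamma(v)\cap X|\le\theta_v.$$
When all thresholds equal $k$, these are the $k$-insulated sets of [9]. By (2), a stable state of size $s$ is fixed in the complement of $G$, with all thresholds equal to $s/(1+f)$.

The next lemma follows the method of Hastings [6]. He allows arbitrary weights and obtains a constant smaller than $1/2$. For equal weights we obtain $1/2$.

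**Lemma 9** *There is a function $\lambda(\Delta)\ge1/(\Delta+1)$, with $\lambda(\Delta)=(\frac12-o(1))\frac{\log\Delta}{\Delta}$ as $\Delta\to\infty$, such that the following holds. In a graph with $m$ vertices and maximum degree at most $\Delta$, at most a fraction $2^{-\lambda(\Delta)m}$ of all vertex sets are fixed.*

**Proof:** On an independent set, a fixed set is determined by its values elsewhere. This gives the bound $1/(\Delta+1)$.

Now fix $0<\varepsilon<1/2$, let $\Delta$ be large, and put $R=\lceil\log^2\Delta\rceil$. If at least $\varepsilon m$ vertices have degree below $\Delta/R$, they contain an independent set of size at least $\varepsilon mR/(2\Delta)\ge m\log\Delta/\Delta$, and we are done.

Otherwise, select each vertex of degree at least $\Delta/R$ independently with probability $(1-\varepsilon)R/\Delta$. Discard a selected vertex if one of its neighbours has more than $R$ selected neighbours. By Chernoff's bound, a selected vertex is discarded with probability at most $\Delta\exp(-\varepsilon^2R/3)\le\varepsilon$. So some outcome leaves a set $T$ with $|T|\ge(1-\varepsilon)^3Rm/\Delta$, and every vertex has at most $R$ neighbours in $T$.

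Choose $X\setminus T$ uniformly. For $v\in T$, put $g_v=1$ if the number of neighbours of $v$ in $X\setminus T$ lies in $(\theta_v-R,\theta_v]$. Otherwise the state of $v$ in a fixed set is forced, and we put $g_v=\frac12$. By (F1),
$$\mathbb E\,g_v^R\le R(\Delta/R-R)^{-1/2}+2^{-R}=\Delta^{-1/2+o(1)}.$$
The fraction of fixed sets is at most $\mathbb E\prod_{v\in T}g_v$. By (F4) this is at most $\Delta^{-(1/2-o(1))|T|/R}$. Since $\varepsilon$ is arbitrary, the lemma follows. $\Box$

**Proof of Theorem 2:**

*Part 1: the lower bound on $\Lambda$.* Fix $0<\varepsilon<1/4$. At most a fraction $\exp(-2\varepsilon^2n)$ of all sets have size above $(\frac12+\varepsilon)n$. Fix a size $s\le(\frac12+\varepsilon)n$ and put
$$\Delta=\left\lceil\frac{(\frac12+\varepsilon)n/f+1}{\frac12-\varepsilon}\right\rceil.$$

We expose a uniform set $S$ bit by bit, in the manner of Kleitman and Winston [10]. Repeat the following step while fewer than $\varepsilon n$ vertices are exposed and some unexposed vertex has more than $\Delta$ unexposed non-neighbours. Expose the first such vertex $v$, and if $v\in S$, expose all its unexposed non-neighbours as well.

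Suppose $S$ is stable of size $s$. Each step then exposes either a single 0, or more than $\Delta$ bits of which at most $1+s/(1+f)$ are 1. So at most a fraction $\frac12-\varepsilon$ of the exposed bits are 1. The process can stop in two ways.

1. At least $\varepsilon n$ vertices are exposed. For uniform $S$, the successive bits are independent and fair. The probability that some initial segment of length at least $\varepsilon n$ has so few 1s is at most $n\exp(-2\varepsilon^3n)$.
2. More than $(1-\varepsilon)n$ vertices are unexposed, and in the complement of $G$ they induce a graph of maximum degree at most $\Delta$. Given the exposed bits, $S$ is uniform on these vertices. To be stable of size $s$, it must be fixed there, for thresholds shifted by the exposed bits. Lemma 9 applies.

Summing over $s$,
$$2^{-\Lambda}\le\exp(-2\varepsilon^2n)+(n+1)\left(n\exp(-2\varepsilon^3n)+2^{-(1-\varepsilon)\lambda(\Delta)n}\right).$$
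For $f\le n$ we have $\Delta=\Theta(n/f)$ and $\Phi=O(n)$. Hence $\Lambda\ge c\,\Phi-O(\log n)$ for an absolute constant $c>0$.

If $f=o(n)$, then $\Phi=o(n)$ and $\Delta=(1+O(\varepsilon))n/f\to\infty$. Since $\varepsilon$ is arbitrary, $\Lambda\ge(\frac12-o(1))\Phi-O(\log n)$.

If $f\le\log n$, then $b=O(\log n)$ and Lemma 4 also applies. If $\log n<f\le n$, then $\Phi\ge\Psi$ for large $n$. As $\log n=o(\Psi)$, both lower bounds of the theorem follow.

*Part 2: the upper bound on $\Lambda$.* In terms of $t=s-D$, the condition on $D$ in Definition 2 reads
$$f(t-1)\le D<ft. \tag{9}$$
Write $f=f_0+j$, where $0<f_0\le1$ and $j$ is a nonnegative integer. There are finitely many possible $f_0$. For each, Lemma 8 gives seeds with $D=f_0(t-1)$, where $t$ runs through all large terms of an arithmetic progression.

Take the join of such a seed with $j$ independent sets of size $t$. This raises both $s$ and $D$ by $jt$, and the new vertices have degree exactly the new $D$. The value of $t$ is unchanged, so by (9) the result is a seed for $f$. It has $(1+f)t-f_0$ vertices, and its cost has grown by $j(1+\frac12\log t)$.

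If $n/(1+f)$ exceeds a large constant, choose the largest available $t\le n/(2+2f)$. Lemma 5 gives
$$\Lambda\le\tfrac12\Phi+O(1+f)+(\text{cost of the seed for }f_0).$$
The last term is $O(\Psi)$, and $1+f=O(\Phi)$. If $f=o(n)$, the last term is at most $(\frac12+o(1))\Psi$, and $1+f=o(\Phi)$. Finally, if $n/(1+f)$ is bounded, then $\Lambda\le n=O(\Phi)$. $\Box$

**Corollary 1** *For integers $1\le f\le n$, the network can have $2^{n-o(n)}$ stable states if and only if $f=o(n)$.*

**Proof:** We have $\Phi+\Psi=o(n)$ exactly when $f=o(n)$. $\Box$

## 8 Conclusion

We have determined how far the number of stable states of the Hopfield-style network must fall below $2^n$. For every fixed rational $\rho$ the shortfall is $(\frac12+o(1))\log^2n/\log\log n$ bits, against about $\frac12\log n$ bits for unrestricted weights. The difference comes from the tie-breaking bias together with the bounded denominator of $\rho$, and Negative Result 1 shows that it can disappear when either is changed.

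For $f=o(n)$ with a fixed denominator, Theorem 2 gives the shortfall asymptotically whenever $f$ is much smaller or much larger than $\log n/\log\log n$. When $f$ is of that order, our bounds differ by a factor of at most $2+o(1)$, and we do not know the constant. We also leave open the exact exponential growth rate when $f$ is proportional to $n$, the range in which the base falls from 2 to the Moon–Moser value $3^{1/3}$.

## References

[1] N. Alon, V. H. Vũ (1997). Anti-Hadamard matrices, coin weighing, threshold gates and indecomposable hypergraphs. *Journal of Combinatorial Theory A, 79, 133–160.*

[2] H. Finner (1992). A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability, 20, 1893–1901.*

[3] P. Floréen, P. Orponen (1989). On the computational complexity of analyzing Hopfield nets. *Complex Systems, 3, 577–587.*

[4] G. Halász (1977). Estimates for the concentration function of combinatorial number theory and probability. *Periodica Mathematica Hungarica, 8, 197–211.*

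[5] J. Håstad (1994). On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics, 7, 484–492.*

[6] M. B. Hastings (2016). Local maxima and improved exact algorithm for MAX-2-SAT. *arXiv:1610.07100.*

[7] J. J. Hopfield (1982). Neural networks and physical systems with emergent collective computational abilities. *Proceedings of the National Academy of Sciences, USA, 79, 2554–2558.*

[8] A. Jagota (1990). The Hopfield-style network as a maximal-clique graph machine. *Technical Report 90-25, Department of Computer Science, State University of New York at Buffalo.*

[9] A. Jagota, G. Narasimhan, L. Šoltés (2001). A generalization of maximal independent sets. *Discrete Applied Mathematics, 109, 223–235.*

[10] D. J. Kleitman, K. J. Winston (1982). On the number of graphs without 4-cycles. *Discrete Mathematics, 41, 167–172.*

[11] J. W. Moon, L. Moser (1965). On cliques in graphs. *Israel Journal of Mathematics, 3, 23–28.*

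[12] A. M. Odlyzko (1988). On subspaces spanned by random selections of ±1 vectors. *Journal of Combinatorial Theory A, 47, 124–133.*

[13] H. Spink (2013). Local maxima of quadratic Boolean functions. *arXiv:1310.1570.*
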